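# Which Model Classes Admit Provably Efficient Reinforcement Learning? A One-Step Characterization for Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning in large state spaces rest on sufficient conditions, such as linearity of the transition kernel. We give a condition that is also necessary. The *backup dimension* of a class $\mathcal P$ of kernels is the largest eluder dimension of $\{PV:P\in\mathcal P\}$ over single bounded functions $V$. We prove that the discounted MDPs built from $\mathcal P$ and known components have polynomial sample complexity of exploration if and only if this dimension is polynomial. The class is arbitrary: we assume no linearity, convexity, Bellman completeness or covering number. In particular, learnability at discount factor $1/2$ implies learnability at every $\gamma$, at a cost polynomial in $1/(1-\gamma)$. If the known components may not hide the next state, a Hellinger version of the dimension gives the same equivalence, up to a factor $\log|\mathcal P|$. Finally, every class of backup dimension $m$ admits regret $\tilde O(m\sqrt T/(1-\gamma)^{1.5}+\mathrm{poly}(m,1/(1-\gamma)))$. The leading term matches the lower bound for linear kernel MDPs.

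## 1 Introduction

The theory of reinforcement learning (RL) with function approximation has grown one structural assumption at a time. Zhou, He and Gu (2021) studied discounted *linear kernel MDPs*, whose transition probabilities are linear in $d$ unknown parameters. They proved regret $\tilde O(d\sqrt T/(1-\gamma)^2)$ along a single trajectory, and a lower bound $\Omega(d\sqrt T/(1-\gamma)^{1.5})$. Two of their observations suggest that the number of parameters is not the real source of tractability. Their model is incomparable with the linear MDP, which is learnable despite having infinitely many parameters. Also, $d$ overstates the difficulty of tabular MDPs. This leads to a more basic question:

> *Which classes of transition models admit provably efficient RL, and what quantity governs the cost?*

A class can be easy by accident, for instance because it has only one action. We therefore ask that learning remain possible when the unknown transitions are placed in arbitrary known surroundings (Definition 3.1). Linear kernel MDPs have this property.

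The algorithm of Zhou, He and Gu learns by regressing a value function $V$ of the next state, that is, by estimating the backup $PV$. For fixed $V$ this is a one-step problem. RL appears harder because every improved estimate changes the target, and with it the regression class. Restarting after each change multiplies the number of changes at every backup, which gives bounds exponential in the horizon. General theories avoid this by assuming structure that is shared across targets. We show that no such assumption is needed.

We prove three results.

- **A characterization for arbitrary classes.** Polynomial sample complexity of exploration is equivalent to polynomial backup dimension (Theorems 5.1 and 5.2, Corollary 5.3). This dimension involves one value function at a time, and no horizon, policy or reward.
- **A characterization when the next state stays visible.** For classes of polynomial log-cardinality, the same equivalence holds with a Hellinger version of the dimension.
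- **Optimal regret.** Backup dimension $m$ implies regret with leading term $\tilde O(m\sqrt T/(1-\gamma)^{1.5})$ (Theorem 5.5). The lower-order term also depends on the class only through $m$.

These results are statistical. We make no claim of computational efficiency.

Section 2 reviews earlier work and Section 3 gives the definitions. Sections 4 and 5 present the algorithms and theorems. Section 6 states the key lemmas and outlines the arguments, and Section 7 concludes. The appendices contain complete proofs.

**Notation.** We write $H=1/(1-\gamma)$, $\mathcal X=\mathcal S\times\mathcal A$, $x_t=(s_t,a_t)$ and $PV(x)=\sum_{s'}P(s'|x)V(s')$. The Hellinger distance is given by $\mathsf h(p,p')^2=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. Nets are taken in the supremum norm. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 Related Work

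**Discounted MDPs.** The sample complexity of exploration is due to Kakade (2003), and the regret we use originates with Liu and Su (2020). Zhou, Gu and Szepesvári (2021) attained the optimal regret for linear kernel MDPs. Zamir, Zurek and Chen (2026) give optimal variance-dependent bounds in the tabular case.

**Sufficient conditions for general classes.** The KWIK framework (Li et al., 2011) yields efficient exploration when the kernel can be predicted in total variation. Osband and Van Roy (2014) brought the eluder dimension of Russo and Van Roy (2013) to model-based RL. Closest to our work, Ayoub et al. (2020) bound regret by the eluder dimension and covering number of the *joint* class $\{(x,V)\mapsto PV(x)\}$. Wang, Salakhutdinov and Yang (2020) assume that *one* class of small eluder dimension contains the backups of all value functions. Under assumptions of this kind and a bonus oracle, Agarwal, Jin and Zhang (2023) and Zhao, He and Gu (2024) obtain optimal leading terms. When all bounded targets are admitted, both of these dimensions dominate ours up to rescaling, and they can be arbitrarily larger (Example 3.4). Witness rank (Sun et al., 2019) and bilinear classes (Du et al., 2021) are further sufficient conditions.

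**Necessary conditions.** Foster, Rakhlin, Simchi-Levi and Xu (2021) proved lower bounds for contextual bandits in terms of an eluder dimension with a fixed center. Our lower bound adapts that idea. The decision-estimation coefficient (Foster, Kakade, Qian and Rakhlin, 2021) bounds episodic regret from both sides, with a gap that includes the log-cardinality of the class. It applies to each problem individually, but is defined by a game over whole policies and trajectories. Our criterion concerns all problems derived from a class, and involves a single transition.

**Techniques we borrow.** Alternating between exploration and certified exploitation follows Kearns and Singh (2002) and Dann et al. (2019). Monotone, rarely updated value functions, with weights that separate the noise of $V^*$ from a small remainder, are used by He et al. (2023) and Zhao, He and Gu (2024). Reference value functions appear in Sidford et al. (2018) and Zhang, Zhou and Ji (2020). Reward shaping is due to Ng, Harada and Russell (1999).

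## 3 Preliminaries

The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and $\gamma\in(0,1)$. The reward $r:\mathcal X\to[0,1]$ is known. The true kernel $P^*$ belongs to a known set $\mathcal P$, and the learner follows one trajectory without resets.

As in Zhou, He and Gu (2021), a policy $\pi$ maps histories to actions, and $V_t^\pi(s_t)$ is its expected discounted return from round $t$ given the history. Set
$$\Delta_t=V^*(s_t)-V_t^\pi(s_t),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t .$$
Policies are deterministic, except that Algorithm 3 tosses coins.

**Definition 3.1 (Derived problems).** A problem *derived from* $\mathcal P$ has a countable state space $\mathcal S'$, a finite action space, a reward in $[0,1]$, an initial state, and a kernel $\kappa$ from $\mathcal S$ to $\mathcal S'$, all known. Each of its state-action pairs either has a known transition law or is a *copy* of a specified $x\in\mathcal X$. Under $P\in\mathcal P$, a copy of $x$ draws $y\sim P(\cdot|x)$ and moves to $s'\sim\kappa(\cdot|y)$. The problem is *transparent* if $\mathcal S\subseteq\mathcal S'$ and $s'=y$.

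Let $\mathsf N(\mathcal P,\gamma,\epsilon,\delta)$ be the least positive integer $N$, or $\infty$, with the following property. Every derived problem has a policy that, under each $P\in\mathcal P$ and with probability at least $1-\delta$, has $\Delta_t>\epsilon$ in at most $N$ rounds. Define $\mathsf N^\circ$ in the same way using only transparent problems.

The class $\mathcal P$ itself, with any reward, is a transparent derived problem.

**Definition 3.2 (Backup dimension).** Let $\dim(\mathcal P,\alpha)$ be the supremum of all $n$ for which there are a scale $\zeta\ge\alpha$, a *single* function $V:\mathcal S\to[-1,1]$, kernels $P_0,\dots,P_n\in\mathcal P$ and pairs $x_1,\dots,x_n$ such that
$$|(P_j-P_0)V(x_j)|>\zeta,\qquad \sum_{i<j}e_j(x_i)^2\le\zeta^2\qquad(1\le j\le n),\tag{1}$$
where $e_j=|(P_j-P_0)V|$. Define $\dim^\circ(\mathcal P,\alpha)$ in the same way with $e_j(x)=\mathsf h(P_j(\cdot|x),P_0(\cdot|x))$.

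**Example 3.3 (Linear models).** Suppose that for each $V$ the functions $(P-P')V$ span a space of dimension at most $k$. Then $\dim(\mathcal P,\alpha)=O(k\log(2k/\alpha))$ for $\alpha\le1$.

To see this, take an Auerbach basis $\psi$ of that space. Then $(P_j-P_0)V=\langle\theta_j,\psi\rangle$ with $\|\theta_j\|_\infty\le2$ and $\|\psi(x)\|_\infty\le1$. For $\Sigma_j=\frac{\zeta^2}{4k}I+\sum_{i<j}\psi(x_i)\psi(x_i)^\top$, condition (1) gives $\|\psi(x_j)\|^2_{\Sigma_j^{-1}}>1/2$. Comparing determinants yields $(3/2)^n\le(1+4kn/\alpha^2)^k$.

One may take $k=d$ both for linear kernel MDPs and for linear MDPs (Jin et al., 2020). For tabular MDPs, $k=|\mathcal S||\mathcal A|$.

**Example 3.4 (No structure shared across targets).** Let $\mathcal S=\{\pm1\}^d$, $\mathcal A=\{1,\dots,d\}$ and $P_\theta(s'|s,a)=2^{-d}(1+\theta_as'_a)$, with $\theta\in[-1,1]^d$. Then $(P_\theta-P_{\theta'})V(s,a)=(\theta_a-\theta_a')\hat V_a$, where the Fourier coefficients satisfy $\sum_a\hat V_a^2\le1$. An action can occur in (1) only once, and only if $|\hat V_a|>\alpha/2$. Hence $\dim(\mathcal P,\alpha)\le4/\alpha^2$ for every $d$. In contrast, the targets $V(s')=s_a'$ show that the joint class and the class of all backups both have eluder dimension at least $d$ at scale $1/2$.

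**Example 3.5 (No linear structure).** Index the pairs by $x\in\mathbb F_2^n$, and let $P_u$ move from $x$ to the state $\langle u,x\rangle\in\{0,1\}$. The pairs in (1) must be linearly independent over $\mathbb F_2$, so the dimension is at most $n$. Yet the backups of one function span a real space of dimension at least $2^n-1$. Li et al. (2022) used parities to separate eluder dimension from rank.

## 4 The Proposed Algorithms

In the algorithms and upper-bound proofs, rewards are multiplied by $1-\gamma$, so that values lie in $[0,1]$. The theorems are stated in the original units.

Let $D(\alpha)\ge\max\{1,\dim(\mathcal P,\alpha)\}$ be an integer bound, and put
$$L(\alpha)=\lceil\log_2(2/\alpha)\rceil,\qquad \iota(\alpha)=D(\alpha)\log\big(1+2\sqrt{D(\alpha)}/\alpha\big).$$
The *width* of a set $\mathcal C\subseteq\mathcal P$ is $w_{\mathcal C}(V,x)=\sup_{P,P'\in\mathcal C}|PV(x)-P'V(x)|$.

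Given transitions with weights $v_t$, the loss of $P$ on a target $W$ is $\sum_t(PW(x_t)-W(s_{t+1}))^2/v_t$. We write $\mathrm{Fit}(\mathcal C,W,b)$ for the members of $\mathcal C$ whose loss is within $2b$ of the infimum over $\mathcal C$. Weights equal one unless stated otherwise.

### 4.1 Bracketed value iteration

Old data must be reused for new targets, so the targets must come from a small set. The dimension alone provides one.

**Lemma 4.1.** Fix $V:\mathcal S\to[0,1]$.

(a) The class $\{PV:P\in\mathcal P\}$ contains a $2\alpha$-net of size at most $e^{\iota(\alpha)}$.

(b) Let $\alpha_0\in(0,1/2]$, $\alpha_1=\alpha_0/\sqrt{D(\alpha_0)}$ and $\iota_{\rm br}=(1+D(\alpha_0)L(\alpha_0))\,\iota(\alpha_1)$. There is a fixed family of at most $e^{\iota_{\rm br}}$ pairs of functions $l,u:\mathcal X\to[0,1]$ such that, for every nonempty $\mathcal C\subseteq\mathcal P$, some pair satisfies
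$$l\le PV\le u\quad(P\in\mathcal C),\qquad u-l\le4\sqrt{D(\alpha_0)}\,w_{\mathcal C}(V,\cdot)+38\alpha_0 .$$

We call such a pair a *bracket* for $(\mathcal C,V)$.

A *task* consists of rewards $r\in[0,1-\gamma]$, a set $\mathcal Z$ of terminal states, and nonempty action sets $\mathcal A(s)$ for $s\notin\mathcal Z$. The *original task* is the given MDP, with $\mathcal Z=\emptyset$. Define
$$\mathcal Bg(s)=\begin{cases}1,&s\in\mathcal Z,\\ \max_{a\in\mathcal A(s)}\{r(s,a)+\gamma g(s,a)\},&s\notin\mathcal Z.\end{cases}$$
The optimal value of the task solves $V^*=\mathcal B(P^*V^*)$. Its gap function is $\mathrm{gap}(s,a)=V^*(s)-r(s,a)-\gamma P^*V^*(s,a)$.

Given an accuracy $\alpha_0$ and a confidence level $\delta$, set
$$U=\lceil H\log(1/\alpha_0)\rceil,\qquad \alpha_2=\frac{\alpha_1}{\sqrt{288U}},\qquad q=65D(\alpha_2)L(\alpha_2)^2,\qquad K=q^2,$$
$$\alpha_3=\Big(\frac{\alpha_2}{16K}\Big)^2,\qquad\beta=32\Big(3KU\iota_{\rm br}+\iota(\alpha_3)+\log\frac2\delta\Big),\qquad\Lambda=288UK\beta .$$

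> **Algorithm 1: Bracketed Value Iteration (BVI).** Set $\overline V_0=1$ and $\underline V_0=0$. For epochs $k=1,\dots,K$:
>
> 1. Using the stored transitions, let $\mathcal C_k=\bigcap_{V\in\mathcal V}\mathrm{Fit}(\mathcal P,V,\beta/8)$.
> 2. For $j=(k-1)U,\dots,kU-1$, let $u_j$ be the upper function of a bracket for $(\mathcal C_k,\overline V_j)$, and let $l_j$ be the lower function of a bracket for $(\mathcal C_k,\underline V_j)$. Set $\overline V_{j+1}=\min\{\overline V_j,\mathcal Bu_j\}$ and $\underline V_{j+1}=\max\{\underline V_j,\mathcal Bl_j\}$.
> 3. Publish $\overline V=\overline V_{kU}$ and $\underline V=\underline V_{kU}$.
> 4. Whenever called, run an episode from the current state. At step $h=0,1,\dots$, put $j=kU-h-1$ and take an allowed action maximizing $r+\gamma u_j$. Store the transition if $\omega_t:=\max\{w_{\mathcal C_k}(\overline V_j,x_t),w_{\mathcal C_k}(\underline V_j,x_t)\}$ exceeds $\alpha_1$.
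> 5. End the epoch after the first episode by which its stored transitions satisfy $\sum_t\omega_t^2\ge\Lambda$.
>
> Abort if some $\mathcal C_k$ is empty or epoch $K$ ends.

Here $\mathcal V$ is the set of all functions $\overline V_j,\underline V_j$, $j\le KU$, that some sequence of choices from the families in Lemma 4.1(b) could produce. It does not depend on the data, and $|\mathcal V|\le2(KU+1)e^{KU\iota_{\rm br}}\le e^{3KU\iota_{\rm br}}$.

Episodes are segments of the one trajectory. A *full* episode, used only when $\mathcal Z=\emptyset$, lasts $U$ steps. A *geometric* episode tosses a coin with heads probability $\gamma$ after each step. It stops at the first tail, on entering $\mathcal Z$, or after $U$ steps.

**Transparent variant.** For finite $\mathcal P$, let $D$ bound $\dim^\circ$ instead, and set $\beta=3\log(2|\mathcal P|/\delta)$. Let $\mathcal C_k$ contain the models whose log-likelihood on the stored data is within $\beta/3$ of the maximum. As brackets, use the infimum and supremum of $PV$ over $\mathcal C_k$.

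> **Algorithm 2: Explore or exploit.** Run BVI on the original task, and fix a threshold $\rho$. Between episodes, if $\overline V(s_t)-\underline V(s_t)>\rho$, run a full episode. Otherwise take the action $\underline\pi(s_t)$ that maximizes $\max_j\{r(s_t,a)+\gamma l_j(s_t,a)\}$, over the indices $j$ computed so far.

### 4.2 Residual learning

BVI loses polynomial factors. To remove them from the regret, we use an *outer* copy of BVI to obtain a reference $\overline V$, and estimate the one backup $P^*\overline V$ sharply. We pass the remaining problem, whose rewards are very small, to an *inner* copy.

Let $m=\max\{1,\dim(\mathcal P,T^{-3})\}$ and
$$b=C_0m\log2T,\qquad B=(2mH\log 2T)^{C_1},\qquad\rho=B^{-3}.$$
All copies use $\alpha_0=1/T$, $\delta=T^{-2}$ and $D\equiv m$. A *phase* is an epoch of the outer copy. An *inner round* is a round played by an inner copy. Let $V_P^*$ denote the optimal value of the original task under $P$.

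> **Algorithm 3: Residual learning.** Start the outer copy on the original task, and set $\mathcal D=\mathcal P$. Repeat the following *stage*.
>
> 1. Read $\overline V,\underline V$ from the outer copy. Set $\mathcal Z=\{s:\overline V(s)-\underline V(s)>\rho\}$ and $\mathcal F=\{\overline V,\overline V^2,\underline V\}$.
> 2. Using all past inner rounds with their weights $v_t$, set
> $$\mathcal C'=\bigcap_{P\in\mathcal P:\ \underline V\le V_P^*\le\overline V}\mathrm{Fit}(\mathcal D,\overline V-V_P^*,9/B),\qquad\mathcal C=\mathrm{Fit}(\mathcal C',\overline V,b).$$
> 3. Let $c(s,a)=[\overline V(s)-r(s,a)-\gamma\sup_{P\in\mathcal C}P\overline V(s,a)]_+$. Start a fresh inner copy on the task with terminal set $\mathcal Z$, action sets $\{a:c(s,a)\le\rho\}$ and reward $(1-\gamma)(1-c/\rho)$.
> 4. If the current state is in $\mathcal Z$, run a full outer episode. Otherwise run a geometric inner episode. In each inner round, record $w_t=w_{\mathcal C}(\overline V,x_t)$, $\eta_t=\max_{F\in\mathcal F}w_{\mathcal D}(F,x_t)$ and
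> $$v_t=\frac1H+B^2\eta_t+\sup_{P\in\mathcal D}\Big\{\mathrm{Var}_{P(\cdot|x_t)}(\overline V)+B^2P(\overline V-\underline V)(x_t)\Big\}.$$
> After the transition, intersect $\mathcal D$ with $\bigcap_{F\in\mathcal F}\mathrm{Fit}(\mathcal P,F,b)$, computed without weights on the inner rounds of the current phase.
> 5. Repeat step 4 until the phase ends or the inner rounds of this stage satisfy $\sum_tw_t^2/v_t\ge1/B$.
>
> Start no episode after round $T$. If a copy aborts or a required set is empty, give up and act arbitrarily.

## 5 Main Theory

**Theorem 5.1 (Sufficiency).** There is an absolute constant $C$ such that the following holds. Suppose $D(\alpha)=\max\{1,\dim(\mathcal P,\alpha)\}$ is finite for all $\alpha>0$. For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, define $\epsilon_0=\epsilon/(2H)$ and $\epsilon_{i+1}=(\epsilon_i/D(\epsilon_i))^C$. Then
$$\mathsf N(\mathcal P,\gamma,\epsilon,\delta)\le\epsilon_4^{-1}\log^2(2/\delta).$$
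If $\mathcal P$ is finite and $D$ is defined from $\dim^\circ$, then $\mathsf N^\circ$ obeys the same bound multiplied by $\log(2|\mathcal P|)$.

**Theorem 5.2 (Necessity).** For every $\mathcal P$, $\gamma\in(0,1)$ and $\epsilon>0$,
$$\mathsf N(\mathcal P,\gamma,\epsilon,1/10)\ge\tfrac1{16}\sqrt{\dim(\mathcal P,9\epsilon/\gamma)} .$$
The same inequality holds for $\mathsf N^\circ$ and $\dim^\circ$.

The recursion in Theorem 5.1 has four steps whatever the horizon, so it preserves polynomial growth. The two theorems therefore give our main conclusion.

**Corollary 5.3.** For any sequence of classes $\mathcal P_n$, the following are equivalent.

1. $\dim(\mathcal P_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.
2. $\mathsf N(\mathcal P_n,\gamma,\epsilon,\delta)\le\mathrm{poly}(n,1/\epsilon,1/(1-\gamma),\log(1/\delta))$.
3. $\mathsf N(\mathcal P_n,1/2,\epsilon,1/10)\le\mathrm{poly}(n,1/\epsilon)$.

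If $\log|\mathcal P_n|\le\mathrm{poly}(n)$, the three corresponding statements for $\dim^\circ$ and $\mathsf N^\circ$ are also equivalent to one another.

**Remark 5.4.** The hard problems behind Theorem 5.2 are two-action contextual bandits with independent contexts. Thus, if a class can be assembled into an intractable long-horizon problem, it can also be assembled into an intractable bandit problem.

**Theorem 5.5 (Regret).** Let $T\ge2$, and suppose $m=\max\{1,\dim(\mathcal P,T^{-3})\}$ is finite. For every reward there is a randomized policy such that, for all $P^*\in\mathcal P$ and all initial states,
$$\mathbb E\,\mathrm{Regret}(T)\le\frac{Cm\sqrt{T\log^3(2T)}}{(1-\gamma)^{1.5}}+\Big(\frac{2m\log 2T}{1-\gamma}\Big)^{C}.$$

**Remark 5.6.** For $\gamma\ge2/3$, $d\ge2$ and large $T$, Zhou, He and Gu (2021) prove a lower bound $\Omega(d\sqrt T/(1-\gamma)^{1.5})$ for linear kernel MDPs. These have $m=O(d\log(dT))$. The leading term above is therefore optimal in $m$, $T$ and $\gamma$, up to logarithmic factors. This is optimality in the worst case over classes. Particular classes, such as tabular MDPs, admit a better dependence on $m$.

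## 6 Proof Sketch of the Main Theory

Write $\partial_PV=(P-P^*)V$.

### 6.1 Proof sketch of Theorem 5.1

The central lemma replaces many ordered targets by a single bounded one.

**Lemma 6.1 (Chain lemma).** Let $F_1\ge F_2\ge\dots\ge F_{q^2}$ be functions from $\mathcal S$ to $[0,1]$. Let $p_1,\dots,p_{q^2}$ be seminorms on the bounded functions with $p_k(F_k)\ge2\sigma$. Then there is a function $W$ with $\|W\|_\infty\le1$, equal to a signed sum of at most $2q$ of the $F_k$, such that $p_k(W)\ge\sigma$ for at least $q/2$ indices $k$.

For a single target, the dimension limits how often a batch of data can be surprising.

**Lemma 6.2 (Batch lemma).** Fix $V:\mathcal S\to[-1,1]$, $\alpha\in(0,1]$ and $\tau>0$. Let $\mathcal I_1,\dots,\mathcal I_n$ be disjoint finite sets of indices $t$, each carrying a pair $x_t$, a weight $v_t>0$ and a model $P_t\in\mathcal P$. Put $e_t=|\partial_{P_t}V|$. Suppose that for every $j$,
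$$\sum_{t\in\mathcal I_j}\frac{\partial_{P_t}V(x_t)^2}{v_t}\ge\tau\ge\sum_{t\in\mathcal I_j}\frac{2\alpha^2}{v_t},\qquad\max_{t\in\mathcal I_j}\ \sum_{i\in\mathcal I_1\cup\dots\cup\mathcal I_{j-1}}\frac{e_t(x_i)^2}{v_i}\le\tau' .$$
Then $n\le32D(\alpha)L(\alpha)^2\max\{1,\tau'/\tau\}$. The same holds for $e_t(x)=\mathsf h(P_t(\cdot|x),P^*(\cdot|x))$ if $D$ bounds $\dim^\circ$.

The next lemma is a form of Freedman's inequality. Consider transitions whose selection and weights $v_t\ge v_0$ are decided before the next state is seen. For sums over the first $n$ of them, write
$$\|g\|^2=\sum_t\frac{g(x_t)^2}{v_t},\qquad\Xi(g,W)=\sum_t\frac{g(x_t)\,(W(s_{t+1})-P^*W(x_t))}{v_t}.$$
Let $\mathbb V_tW$ be the variance of $W$ under $P^*(\cdot|x_t)$.

**Lemma 6.3 (Regression).**

(a) Let $\mathcal Q$ be a fixed set of pairs $g:\mathcal X\to[-1,1]$, $W:\mathcal S\to[0,1]$ with an $\alpha$-net of size $e^\iota$. Let $0<\lambda\le v_0/(2\alpha)$. With probability at least $1-\delta$, for every $n$ and every $(g,W)\in\mathcal Q$ such that $2\lambda|g(x_t)|\le v_t$ on the first $n$ transitions,
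$$|\Xi(g,W)|\le\lambda\sum_t\frac{g(x_t)^2\,\mathbb V_tW}{v_t^2}+\frac{\iota+\log(2/\delta)}\lambda+n\alpha\Big(\frac3{v_0}+\frac{2\lambda}{v_0^2}\Big).$$

(b) Suppose $P^*\in\mathcal C$ and $|\Xi(\partial_PW,W)|\le\frac14\|\partial_PW\|^2+b$ for all $P\in\mathcal C$. Then $\mathrm{Fit}(\mathcal C,W,b)$ contains $P^*$, and each of its members satisfies $\|\partial_PW\|^2\le8b$.

Call epoch $k$ of BVI *valid* if $P^*\in\mathcal C_1\cap\dots\cap\mathcal C_k$. Set $R=128D(\alpha_0)UK\Lambda$.

**Lemma 6.4 (Guarantee for BVI).** Run either variant, with episodes called at arbitrary stopping times in nonterminal states.

(a) With probability at least $1-\delta$, it never aborts and all its epochs are valid.

(b) In a valid epoch, $\underline V\le V^*\le\overline V$ and $\mathcal B(P^*\overline V)\le\overline V$. On the original task, $\mathrm{gap}(s,\underline\pi(s))\le\overline V(s)-\underline V(s)$.

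(c) Each episode has a number $z\ge0$ that is determined at its start. From any time on, the conditional expectation of $\sum z^2$ over the episodes yet to start is at most $R$. In a valid epoch, a full episode started at $s$ satisfies
$$\overline V(s)-\underline V(s)\le85H\alpha_0+z,$$
and the conditional expected sum of the gaps in a geometric episode is at most $85H\alpha_0+z$.

The main point is (a). Every completed epoch has a target on which models that fit all earlier data are wrong. These targets differ, but they are pointwise ordered. Lemma 6.1 turns $K$ of them into one target that is surprising $\sqrt K/2$ times, which Lemma 6.2 forbids. By (c), Algorithm 2 then explores only polynomially often, and by (b) its other actions are nearly optimal.

### 6.2 Proof sketch of Theorem 5.2

We turn a sequence satisfying (1) into contexts of rapidly decreasing probability. In context $j$, the learner either probes $x_j$ or accepts a known reward. Probing is a mistake under $P_0$, and not probing is a mistake under $P_j$. The earlier contexts barely distinguish these two models.

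### 6.3 Proof sketch of Theorem 5.5

Choose $C_0$, then $C_1$, then $C_2$ sufficiently large. In particular, $H$, $K$, $U$, $R$ and $\log|\mathcal V|$ are at most $B$. We may assume $T\ge B^{C_2}$, since otherwise the trivial bound $HT$ suffices. Then $\alpha_3\ge T^{-3}$, which justifies the choice $D\equiv m$, and all episodes end by round $2T$.

**Lemma 6.5.** There is an event $\mathcal E$ of probability $1-O(1/T)$ on which:

- Algorithm 3 never gives up, all epochs are valid, and $P^*$ always lies in $\mathcal C$ and in $\mathcal D$;
- $\sum_t\eta_t^2\le B^2$;
- the number of stages is at most a deterministic $J=O(Bm^2\log^32T)$, and $J\le B^2$.

Apart from its last episode, each stage contributes at most $1/B$ to $\sum_tw_t^2/v_t$. The total is therefore $\tilde O(m^2)$. The weights sum to about $T/H$, so the errors $w_t$ sum to $\tilde O(m\sqrt{T/H})$. The polynomial losses of the inner copies are multiplied by $\rho$, which absorbs them.

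## 7 Conclusion

Whether a model class supports efficient exploration in all known surroundings is decided by its backups of one value function at a time. The same quantity gives a regret bound whose leading term is optimal. We have not optimized the degrees of the polynomials in the characterization. Their true values remain open, as does a characterization for transparent problems that avoids $\log|\mathcal P|$.

## Appendix A Proof of Main Theory

Unrolling the Bellman equation gives, with gaps in normalized units,
$$\Delta_t=H\,\mathbb E_t\sum_{i\ge0}\gamma^i\,\mathrm{gap}(x_{t+i}),\tag{2}$$
where $\mathbb E_t$ conditions on the history up to $s_t$.

### A.1 Proof of Theorem 5.1

A derived problem is itself a model class. Its known pairs cannot occur in (1), and the backup of $V$ at a copy of $x$ is $P(\kappa V)(x)$. So deriving a problem does not increase $\dim$, and deriving a transparent one does not increase $\dim^\circ$. It suffices to treat $\mathcal P$.

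Run Algorithm 2 with $\rho=\epsilon/(2H^2)$, $\alpha_0=\rho/(170H)$ and confidence $\delta/2$. Let $t_\dagger$ be the first round at which BVI has aborted or is in an invalid epoch. This is a stopping time, and it is infinite with probability at least $1-\delta/2$. Put
$$X_t=\mathbf 1\{t<t_\dagger\text{ and }t\text{ lies in an episode}\}+H\,\mathbf 1\{t=t_\dagger\}.$$
By Lemma 6.4(c), each episode started before $t_\dagger$ has $z\ge\rho/2$. Hence, for every $t$,
$$\mathbb E_t\sum_{t'\ge t}X_{t'}\le N_0:=H+U+4UR/\rho^2 .$$

Before $t_\dagger$, rounds outside episodes have gap at most $\rho$. All gaps are at most one. So for $t<t_\dagger$, (2) gives
$$\Delta_t/H\le H\rho+\mathbb E_t\sum_{i\ge0}\gamma^iX_{t+i}.$$
Let $Y_t=\mathbf 1\{t<t_\dagger,\ \Delta_t>\epsilon\}$. Since $\epsilon/H=2H\rho$, we obtain $Y_t\le(H\rho)^{-1}\mathbb E_t\sum_i\gamma^iX_{t+i}$. Therefore $\mathbb E_t\sum_{t'\ge t}Y_{t'}\le N_0/\rho$ for every $t$.

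Put $n=\lceil2N_0/\rho\rceil$. By Markov's inequality, after any history the count $\sum_tY_t$ grows by a further $n$ with probability at most $1/2$. So it exceeds $n\lceil\log_2(2/\delta)\rceil$ with probability at most $\delta/2$.

For large $C$, the parameter definitions give in turn $\alpha_0\ge\epsilon_1$, $\alpha_2\ge\epsilon_2$ and $\alpha_3\ge\epsilon_3$. Moreover, $n$ is at most a fixed power of $D(\alpha_3)/\alpha_3$ times $\log(2/\delta)$, with an extra factor $\log(2|\mathcal P|)$ in the transparent variant. This proves both bounds. ∎

### A.2 Proof of Theorem 5.2

Let the left side be $N<\infty$. Suppose that (1) holds for a sequence of length $256N^2$ at a scale $\zeta\ge9\epsilon/\gamma$. Note that $\zeta<2$.

**Choosing a subsequence.** After replacing $V$ by $-V$ if necessary, at least half of the indices satisfy $(P_j-P_0)V(x_j)>\zeta$. Keep these. For each $j$, fewer than $64N$ indices $i<j$ have $e_j(x_i)^2>1/(16N)$. Color the indices greedily with $64N$ colors so that no such $i$ shares the color of $j$. Some color contains $2N$ indices. After relabeling,
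$$e_j(x_i)^2\le1/(16N)\qquad(1\le i<j\le2N).$$

**The derived problem.** Let $F=1/2+V/4$. There are context states $c_1,\dots,c_{2N}$, with reward zero and two actions.

- *Pass* at $c_j$ leads to a known state with reward $P_0F(x_j)+\zeta/8\le1$.
- *Probe* at $c_j$ is a copy of $x_j$, which draws $y$. In the transparent case it leads to $y$, whose reward is $F(y)$. In the other case it leads to a state of reward one with probability $F(y)$, and otherwise to a state of reward zero.

Every non-context state, including the initial one, moves to $c_j$ with a known probability $\nu_j>0$. Let $\nu_j$ decrease so fast that, with probability at least $0.9$, each $c_j$ is visited $N+1$ times before any context of higher index.

The contexts do not depend on the actions. Under $P_0$, every probe therefore has $\Delta_t\ge\gamma\zeta/8>\epsilon$. Under $P_j$, so does every pass at $c_j$.

The outcome laws of a probe at $c_i$ under $P_0$ and $P_j$ are within Hellinger distance $e_j(x_i)$. In the transparent case this is the definition. In the other case it holds because Bernoulli laws with means $p,p'\in[1/4,3/4]$ satisfy $\mathsf h^2\le2(p-p')^2$.

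**Change of measure.** Take a policy as in the definition of $N$. Let $E_j$ be the event that:

- $c_j$ is visited $N+1$ times before any higher context;
- the policy passes on all these visits;
- it has probed at most $N$ times by then.

Under $P_0$, with probability at least $0.8$, the contexts arrive in the stated order and there are at most $N$ probes in total. Then at least $N$ of the $2N$ events $E_j$ occur. So $\Pr_{P_0}(E_j)\ge0.4$ for some $j$. On the other hand, $\Pr_{P_j}(E_j)\le0.1$.

Stop the process once $E_j$ is decided, before executing any probe that would violate it. The stopped process contains at most $N$ probes, all at contexts $i<j$. Condition on the context sequence. By induction on the number of probes, its two laws have Hellinger affinity at least $a=(1-1/(32N))^N$. Their total variation distance is at most $\sqrt{1-a^2}\le1/4$. This contradicts $0.4-0.1>1/4$. ∎

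### A.3 Proof of Theorem 5.5

Run Algorithm 3 under the conventions of Section 6.3. Let $G=\mathbb E\sum_{t\le T}\mathrm{gap}(x_t)$ for the original task. By (2),
$$\mathbb E\,\mathrm{Regret}(T)\le H^2G+H^3.\tag{3}$$
Call an episode *sound* if, at its start, both current epochs are valid, $P^*\in\mathcal C$, and the stage is among the first $J$. This is determined by the past. On $\mathcal E$, every round $t\le T$ lies in a sound episode, so the other rounds contribute $O(1)$ to $G$.

**Outer episodes.** Since $85H/T\le\rho/2$, an outer episode in a valid epoch has $z\ge\rho/2$. Their expected number is at most $4R/\rho^2$. A sound inner episode that ends in $\mathcal Z$ is followed by such an episode, unless the algorithm stops. So the expected number of sound inner episodes ending in $\mathcal Z$ is at most
$$N_1:=1+4R/\rho^2=B^{O(1)}.$$

**Inner episodes.** Fix a sound inner episode. Put $\Psi=\overline V-V^*\ge0$ and
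$$c^*(s,a)=\overline V(s)-r(s,a)-\gamma P^*\overline V(s,a).$$
Lemma 6.4(b) gives $c^*\ge0$. Since $P^*\in\mathcal C$, it follows that $c\le c^*\le c+w_{\mathcal C}(\overline V,\cdot)$. Also,
$$\mathrm{gap}(s,a)=c^*(s,a)+\gamma P^*\Psi(s,a)-\Psi(s).\tag{4}$$

Let $\Theta(s)$ be the least expected discounted sum of the costs $c$, using allowed actions, until $\mathcal Z$ is reached. The inner task has optimal value $1-\Theta/(H\rho)$. Its gap function therefore satisfies
$$H\rho\,\mathrm{gap}^{\rm in}(s,a)=c(s,a)+\gamma P^*\Theta(s,a)-\Theta(s).$$
By (4), an optimal action of the original task satisfies $c+\gamma P^*\Psi\le\Psi$. Such an action is allowed outside $\mathcal Z$, and iterating the inequality gives $\Theta\le\Psi$. Thus $\Phi=\Psi-\Theta$ takes values in $[0,1]$, and (4) yields
$$\mathrm{gap}(x_t)\le w_t+H\rho\,\mathrm{gap}^{\rm in}(x_t)+\big[\gamma P^*\Phi(x_t)-\Phi(s_t)\big].$$

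Sum this over the sound inner episodes, of which there are at most $T$. By the telescoping inequality (8) in Appendix B.5, the bracketed terms contribute at most $1+N_1$ in expectation. By Lemma 6.4(c) and Cauchy–Schwarz, the inner gaps contribute at most
$$H\rho\big(85H+\sqrt{TJR}\big)\le85+\sqrt{T/H}.$$
On $\mathcal E$, setting aside the last episode of each stage gives $\sum_tw_t\le JU+\sqrt{(J/B)\sum_tv_t}$. Hence, by Jensen's inequality,
$$G\le\sqrt{(J/B)\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tv_t\Big]}+\sqrt{T/H}+B^{O(1)}.\tag{5}$$

**The weights.** On $\mathcal E$ we have $P^*\in\mathcal D$. Replacing $P$ by $P^*$ in the definition of $v_t$ changes the variance by at most $3\eta_t$, and changes $P(\overline V-\underline V)(x_t)$ by at most $2\eta_t$. Moreover,
$$\mathbb V_t\overline V\le2\mathbb V_tV^*+2P^*(\overline V-\underline V)(x_t),\qquad P^*(\overline V-\underline V)(x_t)\le\rho+P^*(\mathcal Z|x_t).$$
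Therefore
$$v_t\le1/H+2\mathbb V_tV^*+3B^2\big(\rho+P^*(\mathcal Z|x_t)\big)+6B^2\eta_t .$$
We bound the sums of these terms in turn.

- We have $B^2\rho\le1/H$.
- The expected sum of $P^*(\mathcal Z|x_t)$ over sound inner rounds is at most $N_1$.
- On $\mathcal E$, $B^2\sum_t\eta_t\le B^3\sqrt{2T}\le T/H+HB^6$.
- Since $P^*V^*(x_t)\ge V^*(s_t)-\mathrm{gap}(x_t)-1/H$, we have $\mathbb V_tV^*\le P^*(V^{*2})(x_t)-V^*(s_t)^2+2\,\mathrm{gap}(x_t)+2/H$. Telescoping gives $\mathbb E\sum_{t\le T+U}\mathbb V_tV^*\le U+1+2G+2T/H$.

Thus $\mathbb E[\mathbf 1_{\mathcal E}\sum_tv_t]\le C(T/H+G)+B^{O(1)}$. Substitute this into (5), use $J/B=O(m^2\log^32T)$, and solve for $G$:
$$G\le Cm\sqrt{(T/H)\log^32T}+B^{O(1)}.$$
Now (3) completes the proof. ∎

## Appendix B Proof of Lemmas in Sections 4 and 6

### B.1 Proof of Lemma 4.1

Part (a) is a scale-sensitive form of a fact known for binary classes (Hanneke, 2024). Part (b) builds a nonlinear analogue of a barycentric spanner (Awerbuch and Kleinberg, 2008).

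(a) Put $n=D(\alpha)$, and build a tree of subsets with root $\{PV:P\in\mathcal P\}$. A node of diameter at most $2\alpha$ is a leaf. At any other node, choose $x$ where two members differ by more than $2\alpha$. Split the node according to the value at $x$, using at most $1+2\sqrt n/\alpha$ intervals of length at most $\alpha/\sqrt n$.

Suppose a node at depth $n$ is not a leaf, and take $f_0$ in it. Let $x_1,\dots,x_{n+1}$ be the splitting points along its path. The $j$th node of the path contains some $f_j$ with $|f_j-f_0|(x_j)>\alpha$, and $|f_j-f_0|(x_i)\le\alpha/\sqrt n$ for $i<j$. This satisfies (1) with length $n+1$, a contradiction. So the depth is at most $n$, and one member from each leaf gives the net.

(b) Put $n=D(\alpha_0)$ and $\mathcal G=\{PV:P\in\mathcal C\}$, and fix $f_0\in\mathcal G$. For each scale $\zeta=2^k\alpha_0$ with $0\le k<L(\alpha_0)$, select pairs $(f_j,x_j)\in\mathcal G\times\mathcal X$ for as long as possible, subject to
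$$|f_j-f_0|(x_j)>\zeta,\qquad|f_i-f_0|(x_j)\le\zeta/\sqrt n\quad(i<j).$$
If $n+1$ pairs were selected, they would satisfy (1) when read in reverse order. So at most $nL(\alpha_0)$ functions are selected over all scales.

By maximality, if $f\in\mathcal G$ and $\zeta<|f-f_0|(x)\le2\zeta$, then some selected $f_j$ has $|f_j-f_0|(x)>\zeta/\sqrt n$. Hence
$$|f-f_0|\le\alpha_0+2\sqrt n\max_j|f_j-f_0|\qquad(f\in\mathcal G).$$
Round $f_0$ and the $f_j$ to members $\tilde f_0,\tilde f_j$ of a fixed $2\alpha_1$-net from (a), and pad the list with copies of $\tilde f_0$. Let $u$ and $l$ be
$$\tilde f_0\pm\big(11\alpha_0+2\sqrt n\max_j|\tilde f_j-\tilde f_0|\big),$$
clipped to $[0,1]$. Rounding moves the center by at most $2\alpha_0$, and moves the term with the maximum by at most $8\alpha_0$. Both required inequalities follow. There are at most $e^{\iota_{\rm br}}$ possible lists. ∎

### B.2 Proof of Lemma 6.1

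Split the indices into $q$ consecutive blocks of length $q$. Let $a(i)$ be the first index of block $i$. If some block $i$ has $p_k(F_{a(i)})\ge\sigma$ for all its indices $k$, take $W=F_{a(i)}$.

Otherwise each block contains an index $k(i)$ with $p_{k(i)}(F_{a(i)})<\sigma$. Then $W_i=F_{a(i)}-F_{k(i)}$ satisfies $p_{k(i)}(W_i)\ge\sigma$. By monotonicity, $W_i\ge0$ and $\sum_iW_i\le1$. So every signed sum $W=\sum_i\pm W_i$ has $\|W\|_\infty\le1$.

Choose the signs independently and uniformly. Every seminorm satisfies $p(A+W_i)+p(A-W_i)\ge2p(W_i)$. Conditioning on the other signs shows that $p_{k(i)}(W)\ge\sigma$ with probability at least $1/2$. Some choice of signs therefore succeeds for at least $q/2$ blocks. ∎

### B.3 Proof of Lemma 6.2

Write $L=L(\alpha)$ and $g_t=|\partial_{P_t}V(x_t)|\le2$. Terms with $g_t\le\alpha$ contribute at most $\tau/2$ to a batch. So each batch has a scale $\zeta=2^k\alpha$, $0\le k<L$, for which the set $\mathcal I_j'=\{t\in\mathcal I_j:\zeta<g_t\le2\zeta\}$ satisfies
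$$\sum_{t\in\mathcal I_j'}\frac1{v_t}\ge\frac{\tau}{8L\zeta^2}.$$
At least $n/L$ batches share a scale $\zeta$. Keep each of them independently with probability $p=\min\{1,\tau/\tau'\}/(16L)$. From each kept batch, independently draw $t_j\in\mathcal I_j'$ with probability proportional to $1/v_t$.

Given that $j$ is kept, and given $t_j$,
$$\mathbb E\sum_{i<j\text{ kept}}e_{t_j}(x_{t_i})^2\le p\,\tau'\,\frac{8L\zeta^2}\tau\le\frac{\zeta^2}2 .$$
So this sum is at most $\zeta^2$ with probability at least $1/2$. The kept indices for which this happens satisfy (1) with $P_0=P^*$. Their expected number is at least $pn/(2L)$, which must therefore be at most $D(\alpha)$. ∎

### B.4 Proof of Lemma 6.3

(a) Fix a net pair $(\tilde g,\tilde W)$, clipped to the stated ranges. Let $X_t$ be the $t$th summand of $\Xi(\tilde g,\tilde W)$, multiplied by the predictable indicator $\mathbf 1\{\lambda|\tilde g(x_t)|\le v_t\}$. Then $|\lambda X_t|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes
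$$\exp\sum_t\big(\pm\lambda X_t-\lambda^2\mathbb E[X_t^2\mid\text{past},x_t]\big)$$
are supermartingales. Apply Ville's inequality and a union bound over the net.

If $(g,W)$ satisfies the hypothesis, all the indicators for its net pair equal one. Passing back from the net changes the numerator of each summand of $\Xi$ by at most $3\alpha$. It changes $g(x_t)^2\mathbb V_tW$ by at most $2\alpha$. This gives the last term.

(b) The loss of $P$ minus the loss of $P^*$ equals $\|\partial_PW\|^2-2\Xi(\partial_PW,W)$. This is at least $\frac12\|\partial_PW\|^2-2b$, and both claims follow. ∎

### B.5 Proof of Lemma 6.4

**Part (b).** In valid epochs, $u_j\ge P^*\overline V_j$ and $l_j\le P^*\underline V_j$. Since $\mathcal B$ is monotone, induction gives
$$\underline V_0\le\underline V_1\le\dots\le V^*\le\dots\le\overline V_1\le\overline V_0.\tag{6}$$
If $\overline V_j\ge\mathcal B(P^*\overline V_j)$, then $\overline V_{j+1}\ge\mathcal B(P^*\overline V_j)\ge\mathcal B(P^*\overline V_{j+1})$. This proves the second claim by induction. Finally, the action $a=\underline\pi(s)$ satisfies $r(s,a)+\gamma P^*V^*(s,a)\ge\underline V(s)$.

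**Part (a), confidence sets.** The transitions stored in one epoch satisfy $\sum_t\omega_t^2\le\Lambda+U\le2\Lambda$. So an epoch stores at most $2\Lambda/\alpha_1^2=2K\beta/\alpha_2^2$ of them.

Apply Lemma 6.3(a) to the pairs $(\partial_PV,V)$ with $P\in\mathcal P$ and $V\in\mathcal V$. Use unit weights, $\lambda=1/2$ and the $2\alpha_3$-nets of Lemma 4.1(a). The three terms of the bound are at most $\frac18\|\partial_PV\|^2$, $\beta/16$ and $\beta/16$. By Lemma 6.3(b), with probability at least $1-\delta$, every epoch that is reached is valid and
$$\|\partial_PV\|^2\le\beta\qquad(P\in\mathcal C_k,\ V\in\mathcal V),\tag{7}$$
where the norm is over the transitions stored before epoch $k$.

In the transparent variant we use the usual likelihood argument. Let $\mathrm{LR}$ be the likelihood ratio of $P$ to $P^*$ on the stored data, and let $S=\sum_t\mathsf h(P(\cdot|x_t),P^*(\cdot|x_t))^2$. Both $\mathrm{LR}$ and $\sqrt{\mathrm{LR}}\,e^{S/2}$ are nonnegative supermartingales. With probability at least $1-\delta$, both stay below $e^{\beta/3}$ for all $P$. Then $P^*\in\mathcal C_k$, and every $P\in\mathcal C_k$ has $S\le\beta$. This replaces (7).

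**Part (a), number of epochs.** Work on this event, and suppose that epoch $K$ ends. Each epoch $k$ uses $2U$ targets. One of them, $F_k$, satisfies $\sum_tw_{\mathcal C_k}(F_k,x_t)^2\ge\Lambda/(2U)$ over the rounds stored in that epoch.

For each such round, choose $P_t\in\mathcal C_k$ with $|\partial_{P_t}F_k(x_t)|\ge w_{\mathcal C_k}(F_k,x_t)/3$. Define the seminorm
$$p_k(W)=\Big(\sum_{t\text{ stored in epoch }k}\partial_{P_t}W(x_t)^2\Big)^{1/2}.$$
Then $p_k(F_k)^2\ge\Lambda/(18U)=4\tau$, where $\tau=4K\beta$.

By (6), the $F_k$ can be sorted in decreasing order. Lemma 6.1 gives a function $W$ with $\|W\|_\infty\le1$ and $p_k(W)^2\ge\tau$ for at least $q/2$ epochs. Since $W$ is a signed sum of at most $2q$ members of $\mathcal V$, (7) gives $\|\partial_{P_t}W\|^2\le4q^2\beta=\tau$ on all earlier epochs. In the transparent variant, $S\le\beta\le\tau$ plays this role.

Apply Lemma 6.2 to these epochs in chronological order, with $\alpha=\alpha_2$ and $\tau'=\tau$. The bound on the size of an epoch supplies the remaining hypothesis. We obtain $q/2\le32D(\alpha_2)L(\alpha_2)^2$, which contradicts the choice of $q$.

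**Part (c).** For an episode, let $Z=8\sqrt{D(\alpha_0)}\sum_t\omega_t$, summed over its stored rounds. Let $z$ be the conditional expectation of $Z$ at its start. By Cauchy–Schwarz, $\sum Z^2\le64D(\alpha_0)U\cdot2K\Lambda=R$ on every trajectory. Jensen's inequality gives the claim about $\sum z^2$.

Consider step $h$ of an episode in a valid epoch, and put $j=kU-h-1$. By Lemma 4.1(b),
$$y_h:=(u_j-P^*\overline V_j)(x_h)+(P^*\underline V_j-l_j)(x_h)\le8\sqrt{D(\alpha_0)}\,\omega_h\mathbf 1\{\omega_h>\alpha_1\}+84\alpha_0 .$$
The chosen action satisfies $\overline V_{j+1}(s_h)\le r(x_h)+\gamma u_j(x_h)$ and $\underline V_{j+1}(s_h)\ge r(x_h)+\gamma l_j(x_h)$. Hence
$$(\overline V_{j+1}-\underline V_{j+1})(s_h)\le y_h+\gamma P^*(\overline V_j-\underline V_j)(x_h).$$
Unroll this over a full episode and use $\gamma^U\le\alpha_0$. This gives the first bound.

Now consider a geometric episode of length $\ell$. For any functions $\Phi_h:\mathcal S\to[0,1]$ fixed at its start,
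$$\mathbb E\sum_{h<\ell}\big[\gamma P^*\Phi_{h+1}(x_h)-\Phi_h(s_h)\big]\le\alpha_0+\mathbb E\big[\Phi_\ell(s_\ell)\mathbf 1\{s_\ell\in\mathcal Z\}\big].\tag{8}$$
Indeed, $\gamma P^*\Phi_{h+1}(x_h)$ is the conditional mean of $\Phi_{h+1}(s_{h+1})$ times the indicator of heads. This product cancels against the next summand unless $s_{h+1}\in\mathcal Z$ or $U$ heads have occurred. The latter has probability at most $\gamma^U$.

Take $\Phi_h=\overline V_{kU-h}-V^*$, which vanishes on $\mathcal Z$. The chosen action satisfies
$$\mathrm{gap}(x_h)\le y_h+\gamma P^*\Phi_{h+1}(x_h)-\Phi_h(s_h).$$
Since $\mathbb E\ell\le H$, inequality (8) gives the second bound. ∎

### B.6 Proof of Lemma 6.5

Include in $\mathcal E$ the event of Lemma 6.4(a) for each of the $O(T)$ copies of BVI. For an inner copy, the lemma is applied conditionally on the history at its start. There are then at most $K\le B$ phases.

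**Step 1: the set $\mathcal D$.** The three targets in $\mathcal F$ are fixed at the start of a phase. Apply Lemma 6.3 conditionally in each phase, with $\lambda=1/2$, $\delta=T^{-2}$ and $2T^{-3}$-nets, and include these events in $\mathcal E$. Then $P^*$ is never removed from $\mathcal D$. Each $P\in\mathcal D$ and $F\in\mathcal F$ satisfy $\sum_t\partial_PF(x_t)^2\le8b$ over the past inner rounds of the phase.

Cut the inner rounds of a phase into consecutive batches, closing a batch once $\sum_t\eta_t^2\ge1$. Each closed batch has a target $F$ and models $P_t$, lying in $\mathcal D$ at round $t$, with $\sum_t\partial_{P_t}F(x_t)^2\ge1/27$. Apply Lemma 6.2 to each target with $\alpha=T^{-3}$. There are $O(mb\log^22T)$ batches, each contributing at most $2$. So $\sum_t\eta_t^2\le B$ in each phase, and at most $B^2$ overall.

**Step 2: a fixed class of targets.** Run value iteration under $P$ for $\lceil3H\log T\rceil$ steps, rounding each backup to the $2T^{-3}$-net of Lemma 4.1(a). The result is within $3HT^{-3}$ of $V_P^*$. So $\{V_P^*:P\in\mathcal P\}$ has a net of this radius with log-size at most $\lceil3H\log T\rceil\,\iota(T^{-3})$.

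Let $\mathcal W$ consist of the functions $V$, $V_P^*$ and $(V-V_P^*)_+$, where $P\in\mathcal P$ and $V$ ranges over the set $\mathcal V$ of the outer copy. Applying Lemma 4.1(a) once more, the set
$$\mathcal Q=\{(\partial_PW,W'):P\in\mathcal P,\ W,W'\in\mathcal W\}$$
has an $8HT^{-3}$-net of log-size at most $B-\log(2T^2)$, provided $C_1$ is large.

Include in $\mathcal E$ three more events from Lemma 6.3(a), on the weighted inner rounds and with $\delta=T^{-2}$:

- for $\mathcal Q$ with $\lambda=B^2/8$;
- for $\mathcal Q$ with $\lambda=B$;
- for the pairs $(\partial_PV^*,V^*)$ with $\lambda=1/128$. Their net has log-size only $O(m\log 2T)$.

Since $T\ge B^{C_2}$, each discretization term is at most $1/B$.

**Step 3: the set $\mathcal C$.** Fix the start of a stage, a model $P\in\mathcal D$, and functions with $\underline V\le V'\le V\le\overline V$. The set $\mathcal D$ and the interval $[\underline V,\overline V]$ only shrink over time. So the definition of $v_t$ gives, at every past inner round,
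$$|\partial_P(V-V')(x_t)|\le\frac{v_t}{B^2},\quad\mathbb V_t(V-V')\le\frac{v_t}{B^2},\quad|\partial_PV(x_t)|\le\frac{2v_t}{B^2},\quad\mathbb V_tV\le4v_t.\tag{9}$$
For the last two bounds, compare $V$ with the upper function in force at round $t$. These bounds also verify the condition $2\lambda|g(x_t)|\le v_t$ in each use of Lemma 6.3(a) below.

For each target $W$ in the definition of $\mathcal C'$, the choice $\lambda=B^2/8$ gives
$$|\Xi(\partial_PW,W)|\le\tfrac18\|\partial_PW\|^2+9/B .$$
Thus $P^*\in\mathcal C'$. From now on let $W=\overline V-V^*$, which is one of these targets. Every $P\in\mathcal C'$ satisfies $\|\partial_PW\|^2\le72/B$. For such $P$, decompose
$$\Xi(\partial_P\overline V,\overline V)=\Xi(\partial_PV^*,V^*)+\Xi(\partial_PW,V^*)+\Xi(\partial_P\overline V,W).$$
Use $\lambda=1/128$, $B$ and $B^2/8$ respectively. By (9), the three terms are bounded in absolute value by
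$$\tfrac1{32}\|\partial_PV^*\|^2+O(m\log2T),\qquad4B\|\partial_PW\|^2+2,\qquad\tfrac18\|\partial_P\overline V\|^2+9/B .$$
We have $\|\partial_PV^*\|^2\le2\|\partial_P\overline V\|^2+144/B$. So the sum is at most $\frac14\|\partial_P\overline V\|^2+b$ for large $C_0$. Lemma 6.3(b) gives $P^*\in\mathcal C$ and
$$\|\partial_PV^*\|^2\le17b,\qquad\|\partial_PW\|^2\le72/B\qquad(P\in\mathcal C).\tag{10}$$

At any $s\notin\mathcal Z$, an optimal action of the original task now has $c(s,a)\le\overline V(s)-V^*(s)\le\rho$. So the action sets are nonempty, and the algorithm does not give up.

**Step 4: the number of stages.** Consider a stage that ends with $\sum_tw_t^2/v_t\ge1/B$. Choose $P_t\in\mathcal C$ with $|\partial_{P_t}\overline V(x_t)|\ge w_t/3$. Then
$$\sum_t\frac{\partial_{P_t}F(x_t)^2}{v_t}\ge\frac1{36B}$$
holds for $F=V^*$ or for $F=W$. Apply Lemma 6.2 with $\alpha=T^{-3}$ and the bounds (10).

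The function $V^*$ never changes, so there are $O(mbB\log^22T)$ stages of the first kind. The function $W$ is fixed within a phase, so there are $O(m\log^22T)$ stages of the second kind per phase. At most $K\le B$ further stages end with a phase or with the horizon. The total is $J=O(Bm^2\log^32T)$. The implied constant does not depend on $C_1$, so $J\le B^2$ for large $C_1$. ∎
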